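# Linear-Sample Prediction of Retraining Regret on Large Random Bags under Uniform Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

An audit draws $q$ rows with replacement from a table of $D$ rows and reports how much a fixed model loses against exact retraining on them. We ask how many outcomes are needed to predict the next one, measuring error on the $\sqrt q$ fluctuation scale of the summed loss.

For every bounded loss class with uniform convergence, $O(D)$ noisy outcomes and polynomial time give any prescribed accuracy once $q$ exceeds a constant. Both constants depend only on the class and the accuracy. The table and the penalty are arbitrary, and the predictor sees only row identities and outcomes.

The condition on the class is exact. For every other bounded class, the worst case over tables and penalties requires $\Omega(D^2)$ outcomes at some fixed accuracy, for each fixed $q\ge2$. The upper bound comes from a structure theorem: on large bags, the degree-two projection of a regret locates the row directions used by its higher projections.

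## 1. Introduction

Audits of one table overlap, so each outcome carries information about audits that have not been run. Li (2026a) turns this observation into a predictor of ridge-retraining regret. That method places a Gaussian law on one hidden column, builds a kernel from degree-two projections and sampled residuals, and applies a linear Bayes update. Its experiments show that prediction improves with the number of observed audits. They leave open how many audits are needed, and for which learners prediction is possible.

A direct parameter count is discouraging. Regret contains interactions of every order, and the interactions of order $k$ have about $D^k$ coefficients. We show that predictors linear in the outcomes must pay this price.

Regret has additional structure. It is a maximum of functions that are additive over the rows of a bag, even when the loss is nonconvex in the model. Together with uniform convergence, this makes the pairwise interaction matrix almost positive semidefinite on large bags. Higher interactions then cannot hide in directions that this matrix misses. We learn those directions from the outcomes and fit the higher interactions inside their span.

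- We prove that each fixed-order projection of a regret has a bounded number of important row directions, all visible at degree two. This requires uniform convergence and large bags (Theorem 3.1).
- Under these conditions, we predict regret from $O(D)$ noisy outcomes in polynomial time, without access to the records or a working law (Theorem 4.1).
- Among bounded loss classes with arbitrary penalties, we show that uniform convergence is necessary and sufficient for this guarantee (Theorem 5.1). We also prove lower bounds for linear predictors and for the dependence on accuracy.

The constants are large. The results concern scaling in $D$ and give no numerical guarantee at the bag sizes $8$ and $32$ used by Li (2026a).

## 2. Overlapping retraining audits

A model $\theta\in\Theta$ has loss $\ell_j(\theta)\in[0,1]$ on row $j\in[D]$. A bag $S=(j_1,\ldots,j_q)$ consists of independent uniform rows. Its objective and regret are
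$$
J_S(\theta)=\Omega(\theta)+\sum_{i=1}^q\ell_{j_i}(\theta),
\qquad
H(S)=J_S(\beta)-\inf_{\theta\in\Theta}J_S(\theta).
$$
The penalty $\Omega$ is any real function bounded below. It may depend on $q$ and may include anchor rows. The fixed candidate $\beta$ has losses in $[0,1]$ and need not belong to $\Theta$.

Put $a_j(\theta)=\ell_j(\beta)-\ell_j(\theta)$ and $b(\theta)=\Omega(\beta)-\Omega(\theta)$. Then
$$
H(S)=\max_\theta\Big\{b(\theta)+\sum_{i=1}^q a_{j_i}(\theta)\Big\},
\qquad f(S)=\frac{H(S)}{\sqrt q}.
\tag{1}
$$
Passing to the closure of the pairs $(a(\theta),b(\theta))$ ensures that the maximum is attained. Choose a maximizer $\widehat\theta_S$ that ignores the order of the bag.

We observe $n$ independent copies of $(S,Y)$, where
$$
Y=f(S)+\xi+\xi',\qquad \mathbb E[\xi\mid S]=0,\qquad \mathbb E[\xi^2\mid S]\le1.
$$
The term $\xi'$ allows a small arbitrary optimization error and is zero unless mentioned. The risk of a predictor is $\mathbb E\|\widehat f-f\|^2$, its mean squared error on a fresh bag.

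Unmarked norms and inner products are those of $L^2$ under uniform probability measures. The symbols $c,C$ denote positive absolute constants that may change between occurrences.

**Capacity.** Let $h(\eta)$ be the logarithm of the size of a smallest $\eta$-net of $\{a(\theta)\}$ in $L^2([D])$, with centers in the set. Define
$$
\gamma_m=\sup_\nu\ \mathbb E_{j_1,\ldots,j_m\sim\nu}\ \sup_\theta
\Big|\frac1m\sum_{i=1}^m a_{j_i}(\theta)-\mathbb E_{j\sim\nu}a_j(\theta)\Big|,
$$
where $\nu$ ranges over distributions on the rows. Jensen's inequality shows that $\gamma_m$ is nonincreasing.

A loss class *$\alpha$-shatters* a set of records if there are thresholds, one per record, such that every pattern of losses at least $\alpha$ above or below the thresholds occurs. The class has *uniform convergence* if the sizes of its $\alpha$-shattered sets are bounded for each $\alpha>0$.

This is the uniform Glivenko–Cantelli condition. It gives a finite bound on $h(\eta)$ and gives $\gamma_m\to0$, both uniformly over tables (Alon et al., 1997; Mendelson and Vershynin, 2003). For pseudo-dimension at most $p$, where $p\ge1$,
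$$
h(\eta)\le Cp\log(2/\eta)\quad(0<\eta\le1),
\qquad \gamma_m\le C\sqrt{p/m}
\tag{2}
$$
(van der Vaart and Wellner, 1996).

## 3. Degree-two control of higher projections

Let $\mathcal H$ be the space of mean-zero functions on $[D]$. For a symmetric tensor $T\in\mathcal H^{\otimes s}$, put
$$
U_s(T)(S)=\binom qs^{-1/2}\sum_{I\subseteq[q],\,|I|=s}T(j_I).
$$
The maps $U_s$ are isometries with orthogonal ranges. The decomposition of Hoeffding (1948) reads
$$
f=\mathbb Ef+\sum_{s=1}^qU_s(T_s).
$$
Write $f_{\le k}$ for its truncation at degree $k$. Lemma A.1 gives $\|f-f_{\le k}\|^2\le1/(k+1)$.

Regard $K=T_2$ as an operator on $\mathcal H$. Define positive-semidefinite operators $\Gamma_s$ by
$$
\langle u,\Gamma_su\rangle=\|T_s(u,\cdot)\|^2,
$$
where $T_s(u,\cdot)$ contracts the first argument with $u$. Thus $\Gamma_s$ measures how strongly degree $s$ uses each row direction. List its eigenvalues $\lambda_i(\Gamma_s)$ in decreasing order.

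**Theorem 3.1 (Structure of retraining regret).** Let $2\le s\le q/8$.

(a) For every integer $r\ge1$ and every $\eta>0$,
$$
\sum_{i>r}\lambda_i(\Gamma_s)
\le 6\big(6+6h(\eta)\big)^{s/2}
\Big(\frac1r+\frac{(5s)^s}{q}\Big)^{1/4}
+2\eta^2+8\gamma_q.
$$

(b) Let $0<\tau<1$. Suppose that $\gamma_d\le\tau^5/96$ and $q\ge32d^2/\tau^4$ for some integer $d\ge2$. Then every unit vector $u\in\mathcal H$ satisfies
$$
\langle u,\Gamma_su\rangle\le4^s\big(\max\{\langle u,Ku\rangle,0\}+\tau\big).
$$

Neither bound involves $D$ or the penalty. Part (a) says that few directions matter. Part (b) says that $K$ finds them. Appendix B gives the proof.

## 4. Prediction from linearly many outcomes

Extend operators on $\mathcal H$ by zero on constants. For a symmetric operator $M$, define
$$
\|M\|_G=\min\big\{\mathbb E_j\pi_j:\ -\operatorname{diag}(\pi)\preceq M\preceq\operatorname{diag}(\pi)\big\},
$$
where $\operatorname{diag}(\pi)$ is multiplication by $\pi$. Write $u\odot w=(u\otimes w+w\otimes u)/2$. Appendix C specifies the clipping level $B$ and the threshold $\tau$ in terms of $k$, the accuracy and an entropy bound.

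**Algorithm 1 (Learned row directions and projection fitting).**

1. Group the observations into pairs $(S,Y),(S^\circ,Y^\circ)$. Keep $S$ and the label $Z$ obtained by clipping $Y-Y^\circ$ to $[-B,B]$. Split the labeled bags into two halves.
2. On the first half, define $\widetilde K$ by letting $\langle u,\widetilde Kw\rangle$ be the average of $Z\,U_2(u\odot w)(S)$.
3. Minimize $\|M-\widetilde K\|_G$, to additive accuracy $1/B$, over symmetric $M\in\mathcal H^{\otimes2}$ with $\max_j\|M(j,\cdot)\|\le2$. This is a semidefinite program. Call the result $\widehat K$.
4. Let $V$ be the span of the eigenvectors of $\widehat K$ with eigenvalue above $\tau$.
5. Take an orthonormal basis $(\psi_l)$ of
$$
\mathcal F=U_1(\mathcal H)\oplus\bigoplus_{s=2}^kU_s(\operatorname{Sym}^sV).
$$
Let $\widehat c_l$ be the average of $Z\psi_l(S)$ on the second half. Return $\widehat f=\overline Y+\sum_l\widehat c_l\psi_l$, where $\overline Y$ is the mean outcome.

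**Theorem 4.1 (Linear sample size).** There is an absolute constant $C$ with the following property. Let $k\ge2$, $0<\varepsilon<1$ and $h\ge h(\sqrt\varepsilon/(8k))$. Put
$$
A=\big((2+h)k/\varepsilon\big)^{Ck}.
$$
Suppose that $\gamma_d\le1/A$ and $q\ge Ad^2$ for some integer $d\ge2$, and that $\mathbb E\xi'^2\le A^{-2}$. If $n\ge AD+A^k$, then Algorithm 1 uses $\operatorname{poly}(n,q)$ arithmetic operations and satisfies
$$
\mathbb E\|\widehat f-f_{\le k}\|^2\le\varepsilon,
\qquad
\mathbb E\|\widehat f-f\|^2\le\varepsilon+\frac1{k+1}.
$$

There is no upper bound on $q$. The theorem covers large constant bags as well as bootstrap samples of a large table.

When retraining stays close to the candidate, regret fluctuates on a scale below $\sqrt q$. The guarantee follows that smaller scale.

**Corollary 4.2 (Local scale).** Allow real-valued losses of pseudo-dimension at most $p$, and assume that the minimum is attained on every bag. Put $W=\max_j|a_j(\widehat\theta_S)|$ and suppose that $\mathbb Ee^{W/\omega}\le2$ for some $\omega>0$. Let $Y=H/(\omega\sqrt q)+\xi$ and $0<\varepsilon<1$. If
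$$
q\ge(2p/\varepsilon)^{C/\varepsilon},
\qquad
n\ge D(2p/\varepsilon)^{C/\varepsilon}+(2p/\varepsilon)^{C/\varepsilon^2},
$$
then a polynomial-time predictor of $H/(\omega\sqrt q)$ has risk at most $\varepsilon$.

Losses in $[0,1]$ always allow $\omega=2$. For ridge regression, take bounded records, a bounded candidate and a ridge penalty of order $q$. Strong convexity gives $|\widehat\theta_S-\beta|=O(|\nabla J_S(\beta)|/q)$. If $|\mathbb E\nabla J_S(\beta)|=O(\sqrt q)$, Hoeffding's inequality allows $\omega=O(q^{-1/2})$ in fixed dimension. The unnormalized regret $H$ is then predicted to any constant accuracy.

Scalar outcomes also give information about the retrained model. Let $v(S)\in\mathcal H$ be the vector $a(\widehat\theta_S)$ minus its row average. It records which rows gain from retraining.

**Corollary 4.3 (Row-level predictions).** Under the hypotheses of Theorem 4.1, let $\widehat v(S)$ be the centered function $j\mapsto\sqrt q\,\widehat f(j,j_2,\ldots,j_q)$. Then
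$$
\mathbb E\|\widehat v(S)-v(S)\|^2
\le\min_w\mathbb E\|w(S)-v(S)\|^2+3k\varepsilon.
$$
The minimum is over $\mathcal H$-valued sums of terms that each depend on at most $k-1$ draws.

## 5. Exact boundary and lower bounds

**Theorem 5.1 (Characterization).** For a class of losses with values in $[0,1]$, the following are equivalent. Risks are worst-case over tables of $D$ records, penalties and candidates.

1. The class has uniform convergence.
2. For every $\varepsilon>0$ there are constants $C_\varepsilon,q_\varepsilon$ such that, for all $D$ and all $q\ge q_\varepsilon$, a polynomial-time predictor has risk at most $\varepsilon$ from $C_\varepsilon D$ noisy outcomes.
3. For every $\varepsilon>0$ there is a bag size $q\ge2$ at which some predictor has risk at most $\varepsilon$ from $o(D^2)$ noiseless outcomes as $D\to\infty$.

For the next result, the hidden column consists of independent uniform signs $x_j$. Call a predictor *linear* if it is affine in the outcomes, with coefficients that depend only on the bags and on information independent of $x$. This includes kernel ridge regression and linear Bayes updates with any fixed kernel and hyperparameters.

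**Proposition 5.2 (Linear predictors).** Let $q\ge2$ and $D\ge q^2$. Use noiseless outcomes and average the squared error over $x$.

(a) Take ridge regression with $\ell_j(\theta)=(x_j\theta-1)^2$, $\Omega(\theta)=q\theta^2$ and $\beta=0$. If $n\le\frac12(D/q)^2$, every linear predictor of $H$ has error at least $1/16$.

(b) Take two models $\theta=\pm1$ with $\ell_j(\theta)=(1-\theta x_j)/2$, no penalty, and candidate loss $1/2$. Let $k\ge2$ and let $q$ be sufficiently large in terms of $k$. If $n\le\frac12(D/q)^k$, every linear predictor of $f$ has error at least $ck^{-3/2}$.

At large fixed $q$, linear predictors therefore need $D^{\Omega(\varepsilon^{-2/3})}$ outcomes in a case where Algorithm 1 needs $O_\varepsilon(D)$. Adding the exact residual covariance to a kernel does not close this gap.

**Proposition 5.3 (Dependence on accuracy).** Let $m\ge4$, let $D$ be a multiple of $2^{m+1}$, and let $q\ge Cm^4$ be odd. With standard Gaussian noise and $n\le c2^mD$, every predictor has risk at least $cm^{-10}$ on some audit problem with $2^m$ models.

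Thus the factor $D$ is necessary. Its multiplier must also grow exponentially in a power of $1/\varepsilon$, already for pseudo-dimension $O(\varepsilon^{-1/10})$. We do not determine the best power.

## 6. Related work

Li (2026b) studies worst-case certificates for ridge regret on incomplete tables. Li (2026a) introduces the overlapping audits and the degree-two viewpoint from which this paper starts. That work assumes a known operator and certifies numerical error and coverage. It gives no sample-complexity bound.

Datamodels predict the result of training from the training subset (Ilyas et al., 2022). Saunshi et al. (2023) analyze linear datamodels through harmonic expansions. Our results give linear sample size for nonlinear projections, under exact or nearly exact retraining.

Finding relevant directions from second-order information goes back to principal Hessian directions (K.-C. Li, 1992). Vempala (2010) uses convexity to justify this approach for convex sets under Gaussian inputs, and that idea is the closest precedent for Theorem 3.1(b). Without such structure, Gaussian single-index models can require superlinear sample sizes for statistical-query and low-degree algorithms (Damian et al., 2024).

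Feldman and Vondrák (2016) approximate maxima of nonnegative additive functions by functions of few coordinates, with error relative to their range. De et al. (2024) sparsify suprema of Gaussian processes. Theorem 3.1(a) concerns discrete bags at the fluctuation scale and does not require a Gaussian limit for the loss class.

Our proofs use the identity between replacement stability and generalization (Bousquet and Elisseeff, 2002), and randomization of degenerate U-statistics (de la Peña and Giné, 1999). The use of Grothendieck's inequality for sparse observations follows Guédon and Vershynin (2016). Proposition 5.2 is an instance of the familiar orthogonality obstruction to kernel learning (Kamath et al., 2020).

## 7. Conclusion

On sufficiently large random bags, uniform convergence determines whether a bounded loss class has regret predictable from linearly many audits, uniformly over tables and penalties. The degree-two projection supplies the row directions needed for the higher orders. Efficient prediction on small bags and the optimal dependence on accuracy are not settled here.

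## AI Disclosure Statement

This paper was written by an AI system. It reports no experiments.

## Appendix A. Projection identities and the retrained model

Let $E_i$ average over draw $i$, and write $S^-=(j_2,\ldots,j_q)$. Define the $\mathcal H$-valued gradient $\nabla f(S^-)=\sqrt q\,(I-E_1)f(\cdot,S^-)$. Since $q\binom{q-1}{s-1}=s\binom qs$,
$$
\nabla f(S^-)_j=\sum_{s\ge1}\sqrt s\,U_{s-1}\big(T_s(j,\cdot)\big)(S^-).
\tag{3}
$$
The statistics on the right use $q-1$ draws.

**Lemma A.1.** Every function of the form (1) satisfies:

(i) $\sum_ss\|T_s\|^2\le1$.

(ii) $\|K(j,\cdot)\|^2\le2$, and $\|T_s(z,\cdot)\|^2\le4^tq^{t-1}$ for $1\le t\le s$ and $z\in[D]^t$.

(iii) $\mathbb E\|\nabla f(S^-)-v(S)\|^2\le4\gamma_q$.

*Proof.* Replacing one draw changes $H$ by at most $2$. Its conditional variance in that draw is therefore at most $1$. Equation (3) gives (i).

The function $(I-E_1)\cdots(I-E_t)f$ is bounded by $2^t/\sqrt q$. Fix its first $t$ arguments at $z$ and use orthogonality in the others. This gives
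$$
\binom{q-t}{s-t}\binom qs^{-1}\|T_s(z,\cdot)\|^2\le4^t/q,
$$
which implies both bounds in (ii).

For an independent uniform row $j$, put
$$
\Delta=H(j,S^-)-H(S)-a_j(\widehat\theta_S)+a_{j_1}(\widehat\theta_S).
$$
Using $\widehat\theta_S$ on the bag $(j,S^-)$ shows that $\Delta\ge0$. Also $\Delta\le4$. By exchangeability,
$$
\mathbb E\Delta=\mathbb E\Big[\frac1q\sum_i a_{j_i}(\widehat\theta_S)-\mathbb E_ja_j(\widehat\theta_S)\Big]\le\gamma_q.
$$
Hence $\mathbb E\Delta^2\le4\gamma_q$. Centering $\Delta$ in $j$ gives $\nabla f(S^-)_j-v(S)_j$, which proves (iii). ∎

**Lemma A.2.** Let $M\in\mathcal H^{\otimes2}$ be symmetric, with $\max_j\|M(j,\cdot)\|\le\rho$. For every eigenvalue $\lambda$, there is $u\in\mathcal H$ with $\|u\|_\infty\le1$ and $\langle u,Mu\rangle=\lambda^3/\rho^2$.

*Proof.* A unit eigenvector $\phi$ satisfies $|\lambda\phi(j)|\le\rho$ by Cauchy–Schwarz. Take $u=\lambda\phi/\rho$. ∎

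## Appendix B. Proof of the structure theorem

### B.1. Few important directions

Let $Q$ project onto the complement of the first $r$ eigenvectors of $\Gamma_s$. Put $t=s-1$ and $m=q-1$. Define
$$
R(z)=QT_s(\cdot,z)\in\mathcal H\quad(z\in[D]^t),
\qquad
X=\binom mt^{-1/2}\sum_{I\subseteq\{2,\ldots,q\},\,|I|=t}R(j_I).
$$
Write $\rho=\sum_{i>r}\lambda_i(\Gamma_s)$. Orthogonality and (3) give
$$
\mathbb E\|X\|^2=\rho,\qquad \mathbb E\langle\nabla f,X\rangle=\sqrt s\,\rho.
$$

Let $\mathcal N$ be an $\eta$-net of size $e^h$, where $h=h(\eta)$. Put $\Lambda=\mathbb E\max_{w\in\mathcal N}\langle w,X\rangle$. Lemma A.1(iii) and Cauchy–Schwarz give $\rho\le\Lambda+(\eta+2\sqrt{\gamma_q})\sqrt\rho$. Therefore
$$
\rho\le2\Lambda+2\eta^2+8\gamma_q.
\tag{4}
$$

Introduce independent copies $j_i'$ of the draws and set
$$
R_I=\sum_{J\subseteq I}(-1)^{|J|}R(j_{I\setminus J},j'_J).
$$
The kernel $R$ has mean zero in each argument, so averaging $R_I$ over the copies gives $R(j_I)$. Exchanging $j_i$ and $j_i'$ multiplies $R_I$ by $-1$ when $i\in I$ and otherwise leaves it unchanged. With independent uniform signs $\sigma_i$, Jensen's inequality therefore gives
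$$
\Lambda\le\mathbb E\max_{w\in\mathcal N}\binom mt^{-1/2}
\sum_I\Big(\prod_{i\in I}\sigma_i\Big)\langle w,R_I\rangle.
$$

Let $\overline\Gamma$ be the average of $R(z)\otimes R(z)$ over all $t$-subsets of the $2m$ draws. Given the draws, each normalized sum in the last display has variance at most
$$
2^t\binom{2m}t\binom mt^{-1}\|\overline\Gamma\|_{\rm op}
\le6^t\|\overline\Gamma\|_{\rm op}.
$$
Here we used $\|w\|\le1$ and $m\ge2t$.

Bonami's inequality states that a degree-$t$ polynomial in independent signs has $L^\nu$ norm at most $(\nu-1)^{t/2}$ times its $L^2$ norm, for $\nu\ge2$ (O'Donnell, 2014). Take $\nu=2+h$ and bound the maximum by the $\ell_\nu$ norm over the net. We obtain
$$
\Lambda\le e(6+6h)^{t/2}\big(\mathbb E\|\overline\Gamma\|_{\rm HS}^2\big)^{1/4},
\tag{5}
$$
where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

The last expectation is the average of $\mathbb E\langle R(z),R(z')\rangle^2$ over pairs of $t$-subsets. A disjoint pair contributes
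$$
\|Q\Gamma_sQ\|_{\rm HS}^2\le\lambda_{r+1}(\Gamma_s)\operatorname{tr}\Gamma_s\le1/r.
$$
Suppose a pair shares $l\ge1$ draws, with values $y$. Conditional independence, Cauchy–Schwarz and Lemma A.1 bound its contribution by
$$
\mathbb E_y\|T_s(y,\cdot)\|^4\le4^lq^{l-1}.
$$
The fraction of such pairs is at most $\binom tl(t/2m)^l\le\binom tl(t/q)^l$. Summing gives
$$
\mathbb E\|\overline\Gamma\|_{\rm HS}^2\le\frac1r+\frac{(1+4t)^t}{q}.
$$
Together with (4) and (5), this proves part (a). ∎

### B.2. Approximate positivity

**Lemma B.1.** Consider a function of the form (1) with bag size $m$. Let $0<\tau<1$ and $d\ge2$. If $\gamma_d\le\tau^5/96$ and $m\ge16d^2/\tau^4$, then its degree-two operator satisfies $K\succeq-\tau I$.

*Proof.* Put $l=\lceil\tau^2\sqrt m/4\rceil$ and $\delta=l/\sqrt m$. Then $l\ge d$ and $\tau^2/4\le\delta\le\tau^2/2$.

Fix $u\in\mathcal H$ with $\|u\|_\infty\le1$. For $|t|\le1$, let $\nu_t$ have density $1+tu$. Draw the first $l$ rows from $\nu_t$ and the others uniformly. The resulting mean of $f$ is
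$$
\Phi(t)=\mathbb Ef+\sum_{s=1}^l t^s\binom ls\binom ms^{-1/2}\langle T_s,u^{\otimes s}\rangle.
$$
Replacing the contribution of those $l$ rows by its expectation gives
$$
\Psi(t)=m^{-1/2}\,\mathbb E\sup_\theta
\Big\{b(\theta)+l\,\mathbb E_{j\sim\nu_t}a_j(\theta)+\sum_{i>l}a_{j_i}(\theta)\Big\}.
$$
The expression in braces is affine in $t$, so $\Psi$ is convex. The definition of $\gamma_l$ gives $|\Phi-\Psi|\le\delta\gamma_l$. Consequently
$$
\tfrac12\big(\Phi(1)+\Phi(-1)\big)-\Phi(0)\ge-2\delta\gamma_l.
$$

Only even degrees occur on the left. Their weights satisfy
$$
\binom l2\binom m2^{-1/2}\ge\frac{\delta^2}3,
\qquad
\binom ls\binom ms^{-1/2}\le\frac{\delta^s}{\sqrt{s!}}.
$$
The second bound uses $\binom ls\le(l/m)^s\binom ms$ and $\binom ls\le l^s/s!$. Since $\|T_s\|\le1$, the even degrees $s\ge4$ contribute at most $\delta^4/3$ in absolute value. Hence
$$
\langle u,Ku\rangle\ge-\frac{6\gamma_l}{\delta}-\delta^2\ge-\frac{\tau^3}2.
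$$
Lemma A.2 with $\rho=\sqrt2$ now excludes eigenvalues below $-\tau$. ∎

### B.3. Conditioning on half of the bag

Put $m=\lceil q/2\rceil$ and condition on the other $q-m$ draws, denoted $S'$. Their contribution can be absorbed into $b$. The remaining function is again a regret of the form (1), with bag size $m$.

Let $L(S')$ be its degree-two operator. The Hoeffding decomposition gives
$$
L(S')=\sqrt{\frac{(m-1)q}2}\sum_{s\ge2}\binom qs^{-1/2}
\sum_{|I|=s-2}T_s(\cdot,\cdot,j_I),
$$
where $I$ ranges over subsets of the conditioned positions. By orthogonality,
$$
\mathbb EL=\sqrt{\frac{m-1}{q-1}}\,K,
\qquad
\mathbb EL^2=\sum_{s\ge2}c_s\Gamma_s,
\qquad
c_s=\frac{m-1}{q-1}\binom s2\frac{\binom{q-m}{s-2}}{\binom{q-2}{s-2}}.
$$
All $c_s$ are nonnegative. For $s\le q/8$, the first fraction and each of the $s-2$ factors in the binomial ratio are at least $1/4$. Thus $c_s\ge4^{-s}$.

Lemmas A.1(i) and B.1 place the spectrum of every $L(S')$ in $[-\tau,1]$. It follows that $L^2\preceq(1-\tau)L+\tau I$. Taking expectations gives
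$$
4^{-s}\Gamma_s\preceq(1-\tau)\sqrt{\frac{m-1}{q-1}}\,K+\tau I.
$$
This proves part (b). ∎

## Appendix C. Proofs of the prediction guarantees

### C.1. Parameters and clipping

Set
$$
r=\big\lceil((2+h)k/\varepsilon)^{C_1k}\big\rceil,
\qquad
\tau=\frac{\varepsilon}{12k^24^kr},
\qquad
B=C_2\tau^{-3}.
$$
Choose the absolute constants $C_1$, $C_2$ and then the constant in $A$ sufficiently large. The hypotheses of Theorem 3.1(b) then hold. Part (a), with $\eta=\sqrt\varepsilon/(8k)$, gives
$$
\sum_{i>r}\lambda_i(\Gamma_s)\le\frac{\varepsilon}{4k^2}\qquad(2\le s\le k).
\tag{6}
$$
Each half contains $n'=\lfloor n/4\rfloor\ge B^4D$ labeled bags.

Write $f_0=f-\mathbb Ef$ and $g(S)=\mathbb E[Z\mid S]$. The bounded-differences inequality gives $\Pr(|f_0|>t)\le2e^{-t^2/2}$, so $\mathbb Ef_0^4\le16$.

If $\xi'=0$, the unclipped label has conditional mean $f_0$ and conditional second moment at most $f_0^2+3$. Since $(|z|-B)_+\le z^2/(4B)$, clipping creates an $L^2$ bias of at most $2/B$. Clipping is $1$-Lipschitz, so $\xi'$ adds at most $2/A$. Thus
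$$
\|g-f_0\|\le4/B.
\tag{7}
$$

### C.2. Estimating the degree-two operator

Put $\|M\|_\square=\max_{u,w\in\{-1,1\}^D}\langle u,Mw\rangle$. For symmetric $M$,
$$\|M\|_\square\le\|M\|_G\le2\|M\|_\square.
\tag{8}
$$
The first inequality follows by polarization. For the second, Grothendieck's factorization theorem supplies probability densities $\pi_1,\pi_2$ such that
$$
|\langle u,Mw\rangle|\le2\|M\|_\square\|u\|_{L^2(\pi_1)}\|w\|_{L^2(\pi_2)}
$$
(Pisier, 2012). Take $\pi=\|M\|_\square(\pi_1+\pi_2)$.

Let $u,w$ be centered sign vectors. The identity
$$
U_2(u\odot w)=\frac12\binom q2^{-1/2}
\Big[\sum_i u(j_i)\sum_i w(j_i)-\sum_i u(j_i)w(j_i)\Big]
$$
and Hoeffding's inequality show that this variable is subexponential with an absolute constant, uniformly in $q$. Bernstein's inequality, a union bound over $4^D$ pairs, and (7) give
$$
\mathbb E\|\widetilde K-K\|_\square\le CB\sqrt{D/n'}+4/B\le C/B.
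$$

The operator $K$ is feasible in Step 3. Equation (8) therefore gives $\mathbb E\|\widehat K-K\|_\square\le C/B$. The rows of $\widehat K-K$ have norm at most $4$, so Lemma A.2 gives $\|\widehat K-K\|_{\rm op}^3\le16\|\widehat K-K\|_\square$. Our choice of $B$ yields
$$
\mathbb E\|\widehat K-K\|_{\rm op}\le\tau.
\tag{9}
$$
Also $\dim V\le4/\tau^2$, because $\|\widehat K\|_{\rm HS}\le2$.

### C.3. Proof of Theorem 4.1

Let $P$ project onto $V$, and put $Q=I-P$. Theorem 3.1(b) gives
$$
\|Q\Gamma_sQ\|_{\rm op}\le4^s\big(2\tau+\|\widehat K-K\|_{\rm op}\big).
$$
Use this bound for the first $r$ eigenvalues of $Q\Gamma_sQ$. For the others, use $\lambda_i(Q\Gamma_sQ)\le\lambda_i(\Gamma_s)$ and (6).

Projections acting on different tensor arguments commute. By symmetry,
$$
\|T_s-P^{\otimes s}T_s\|^2\le s\operatorname{tr}(Q\Gamma_sQ).
$$
Summing and applying (9),
$$
\mathbb E\sum_{s=2}^k\|T_s-P^{\otimes s}T_s\|^2
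\le3k^2r4^k\tau+\frac\varepsilon4=\frac\varepsilon2.
$$
This is the expected squared distance from $f_{\le k}-\mathbb Ef$ to $\mathcal F$.

Condition on the first half. The fitted function $\sum_l\widehat c_l\psi_l$ has mean equal to the projection of $g$ onto $\mathcal F$. Each coefficient has variance at most $B^2/n'$. Including the error in $\overline Y$, the remaining squared error is at most
$$
\frac{16}{B^2}+\frac{B^2\big(D+k(4/\tau^2)^k\big)}{n'}+\frac4n+\frac2{A^2}
\le\frac\varepsilon2.
$$
This proves the first risk bound. Orthogonality and Lemma A.1(i) give the second.

The semidefinite program has size polynomial in $D$. A degree-$s$ feature built from $\phi_1,\ldots,\phi_s$ is a known multiple of the coefficient of $z_1\cdots z_s$ in
$$
\prod_{i=1}^q\Big(1+\sum_{l=1}^sz_l\phi_l(j_i)\Big).
$$
Retaining only square-free monomials computes it in $O(qs2^s)$ operations. The quantities $D$, $2^k$, $B$ and $\dim\mathcal F$ are all at most $n$, which proves the running-time claim. ∎

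### C.4. Proof of Corollary 4.2

Write $F=H/(\omega\sqrt q)$. If two bags differ in one draw, comparing their maximizers gives $|H-H'|\le2\max(W,W')$. Thus (3) and Burkholder's martingale inequality give
$$
\|F-F_{\le k}\|^2\le C/k,
\qquad
\|F-\mathbb EF\|_4\le C.
$$

For $t\ge2$, define $F_t$ by restricting the maximum to models with $\|a(\theta)\|_\infty\le t\omega$. Then $\Pr(F\ne F_t)\le2e^{-t}$. Bounded differences give $\|F_t-\mathbb EF_t\|_4\le Ct$.

The difference $F-F_t$ has centered $L^4$ norm at most $Ct$ and vanishes with probability at least $1/2$. Its mean is therefore at most $Ct$ in absolute value. Hölder's inequality gives
$$
\|F-F_t\|\le Cte^{-t/4}.
$$

The function $F_t/t$ has the form (1), with gains $a/(t\omega)$ in $[-1,1]$ and pseudo-dimension at most $p$. The proof of Theorem 4.1 uses only this form. Apply it to the outcomes $Y/t$, with accuracy $\varepsilon/(9t^2)$ and $k=\lceil C/\varepsilon\rceil$.

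By (2), the corresponding constant satisfies $\log A\le Ck\log(2pt/\varepsilon)$. Take $t=C'k\log(2p/\varepsilon)$ with $C'$ sufficiently large. Then $\xi'=(F-F_t)/t$ has norm at most $1/A$, and $A\le(2p/\varepsilon)^{C/\varepsilon}$. Equation (2) allows $d=O(pA^2)$, so the stated bounds on $q$ and $n$ suffice.

Multiply the fitted predictor by $t$ and call it $\widehat F$. Then
$$
\|\widehat F-F\|
\le\|\widehat F-(F_t)_{\le k}\|+\|F_t-F\|+\|F-F_{\le k}\|.
$$
Each term has mean square at most $\varepsilon/9$. ∎

### C.5. Proof of Corollary 4.3

The minimizing $w$ is the Hoeffding projection $v_{\le k-1}$. Projecting the difference in Lemma A.1(iii) gives
$$
\mathbb E\|\nabla f_{\le k}-v_{\le k-1}\|^2\le4\gamma_q.
$$
Equation (3), applied to $\widehat f-f_{\le k}$, gives $\mathbb E\|\widehat v-\nabla f_{\le k}\|^2\le k\varepsilon$. Since $\widehat v$ has degree at most $k-1$, its excess error is at most $2k\varepsilon+8\gamma_q\le3k\varepsilon$. ∎

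## Appendix D. Proofs of the lower bounds

### D.1. Proof of Theorem 5.1

Theorem 4.1 with $k$ of order $1/\varepsilon$ shows that condition 1 implies condition 2. Condition 2 implies condition 3.

Suppose condition 1 fails, so the class $\alpha$-shatters arbitrarily large sets for some $\alpha>0$. Fix $q\ge2$ and $D\ge4q^2$. We show that every predictor with $n\le D^2/(4q^4)$ has worst-case risk at least $c\alpha^2$.

**Two loss levels.** Put $\eta=\alpha/(10q)$. We first find $D$ records and levels $l_0<l_1$, with $l_1-l_0\ge\alpha$, such that every pattern in $\{l_0,l_1\}^D$ is realized within $\eta$.

Take an $\alpha$-shattered set of $M$ records whose thresholds lie in an interval of length $\alpha/4$. By pigeonholing, $M$ can be arbitrarily large. Choose one model for each of the $2^M$ patterns and round its losses down to multiples of $\eta$. The resulting values split into low and high values, separated by at least $\alpha$.

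Each pair of a low and a high value defines a partial binary class, undefined at all other values. We use the following theorem of Alon, Hanneke, Holzman and Moran (2021). If a partial binary class on $M$ points shatters no set of size $D$, then all its members can be completed within one family of at most $M^{O(D\log M)}$ total functions.

Suppose none of our partial classes shatters $D$ points. For each model, choose one such completion for every pair of values. These completions determine its high–low pattern: a record is low exactly when some low value is selected there against every high value. Hence $2^M\le M^{O(D\eta^{-2}\log M)}$, which fails for large $M$. This gives the required records and levels.

**A random penalty.** For each $T\subseteq[D]$, choose a model $\theta_T$ with loss within $\eta$ of $l_0$ on $T$ and within $\eta$ of $l_1$ elsewhere. These models are distinct. Let $\beta=\theta_\varnothing$.

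Let $G$ be a random graph on $[D]$ with edge probability $1/q$, and let $\mu(T)$ be the maximum matching size of $G[T]$. Define
$$
\Omega(\theta_T)=(l_1-l_0)\big(|T|/2-\mu(T)/4\big).
$$
Give every other model penalty $2q$. Up to an error of at most $q\eta$,
$$
J_S(\theta_T)=ql_0+(l_1-l_0)
\big[\#\{i:j_i\notin T\}+|T|/2-\mu(T)/4\big].
$$

Let $S_0$ be the set of distinct rows in $S$. Adding a missing row of $S_0$ to $T$ decreases the bracket by at least $1/2$. Removing a row outside $S_0$ decreases it by at least $1/4$. Since $2q\eta<\alpha/4$ and $J_S(\theta_{S_0})<2q$, the exact minimizer is $\theta_{S_0}$. Thus
$$
H(S)=\tfrac14(l_1-l_0)\mu(S_0)+\text{a term independent of }G.
$$

With probability at least $1-q^2/D-nq^4/D^2\ge1/2$, the query has distinct rows and shares no pair of rows with any observed bag. On this event, its induced graph is independent of the data.

Adding a specified edge increases the matching number whenever both endpoints are otherwise isolated. That event has probability $(1-1/q)^{2(q-2)}\ge e^{-2}$. Adding an edge never decreases the matching number. Bessel's inequality for the edge indicators therefore gives
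$$
\operatorname{Var}\mu(S_0)\ge\binom q2\frac1q\Big(1-\frac1q\Big)e^{-4}\ge\frac q{8e^4}.
$$
The risk for $H/\sqrt q$, averaged over $G$, is at least $\alpha^2/(256e^4)$. Some fixed penalty attains this bound. The bound does not depend on $q$, so condition 3 fails. ∎

### D.2. Proof of Proposition 5.2

Fix all bags and expand functions of $x$ in the orthonormal characters $\prod_{j\in I}x_j$. A linear prediction can contain a nonconstant character only if its rows all occur in one observed bag.

The query has distinct rows with probability at least $1/2$. Each subset of at least $k$ of those rows is contained in some observed bag with probability at most $n(q/D)^k\le1/2$. By Parseval's identity, the error is at least one quarter of the query function's Fourier weight at degrees $k$ and above.

In case (a), $H=(\sum_ix_{j_i})^2/(2q)$. Its degree-two weight is $\binom q2/q^2\ge1/4$.

In case (b), $f=|\sum_ix_{j_i}|/(2\sqrt q)$. As $q\to\infty$, the normalized elementary symmetric polynomials in the signs converge jointly to normalized Hermite polynomials of one Gaussian variable. Their fourth moments are bounded at each fixed degree. The weight of $f$ at an even degree $s\ge2$ therefore tends to
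$$
\frac{((s-3)!!)^2}{2\pi\,s!}\ge cs^{-5/2}.
$$
Summing over even $s\in[k,4k]$ proves the claim. ∎

### D.3. Proof of Proposition 5.3

Index the rows by $(i,\sigma)\in[D/2]\times\{-1,1\}$. Assign vectors $x(i)\in\{-1,1\}^m$, using each vector equally often. Take $\Theta=\{-1,1\}^m$, no penalty, and candidate loss $1/2$. For a sign array $\zeta=(\zeta_i(\theta))$, define
$$
a_{(i,\sigma)}(\theta)=\frac14\Big(\frac{\langle\theta,x(i)\rangle}m+\lambda\sigma\zeta_i(\theta)\Big),
\qquad \lambda=c_0^2m^{-5},
$$
where $c_0$ is a small absolute constant. The corresponding losses lie in $[0,1]$.

For a bag with rows $(i_t,\sigma_t)$, put
$$
X=q^{-1/2}\sum_tx(i_t),
\qquad
Z_\zeta(\theta)=q^{-1/2}\sum_t\sigma_t\zeta_{i_t}(\theta),
\qquad
\theta^*=\operatorname{sign}X.
$$
Write $M=\max_\theta|Z_\zeta(\theta)|$ and $\kappa=\min_l|X_l|$. Every model other than $\theta^*$ loses at least $2\kappa/m$ in the term $\langle\theta,X\rangle/m$. Hence
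$$
4f_\zeta=\frac1m\sum_l|X_l|+\lambda Z_\zeta(\theta^*)+R_\zeta,
\qquad
0\le R_\zeta\le2\lambda M\mathbf1\{\lambda mM>\kappa\}.
$$

Given the indices $i_t$, Hoeffding's inequality and a union bound give conditional moments $\mathbb EM^2\le Cm$ and $\mathbb EM^3\le Cm^{3/2}$. Binomial point probabilities give $\Pr(\kappa\le\delta)\le Cm(\delta+q^{-1/2})$. Splitting at $\kappa=\delta$ yields
$$
\mathbb ER_\zeta^2\le C\lambda^2\Big(m^2(\delta+q^{-1/2})+\frac{\lambda m^{5/2}}\delta\Big).
$$
Take $\delta=c_0m^{-2}$ and $q\ge m^4/c_0^2$. For sufficiently small $c_0$, we obtain $\|R_\zeta\|\le\lambda/10$.

Averaging over the signs $\sigma_t$ gives
$$
\|Z_\zeta(\theta^*)-Z_{\zeta'}(\theta^*)\|^2
=4\Pr\{\zeta_{i_1}(\theta^*)\ne\zeta'_{i_1}(\theta^*)\}.
$$
Given $i_1$, the coordinates of $\theta^*$ are independent with bias $O(q^{-1/2})$. The pair $(i_1,\theta^*)$ is therefore within total variation $Cm/\sqrt q$ of uniform.

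The Varshamov–Gilbert bound supplies $\exp(c2^mD)$ arrays at pairwise relative Hamming distance at least $1/4$. Their regression functions satisfy
$$
\lambda/8\le\|f_\zeta-f_{\zeta'}\|\le\lambda.
$$
With standard Gaussian noise, the divergence between any two sample laws is at most $n\lambda^2/2$. Fano's inequality (Tsybakov, 2009) gives worst-case risk at least $c\lambda^2$ when $n\le c2^mD$. ∎
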